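# Monge extensions of flow problems and totally unimodular programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the cost matrix of a transportation problem has a Monge sequence, one greedy pass in a fixed order solves the problem for all supplies and demands. We show that every minimum cost flow problem with fixed costs and no unbounded instances becomes such a problem after a linear change of variables, at a quasi-polynomial price in size.

More generally, fix a totally unimodular matrix with $n$ rows and columns in total, and a cost vector for which the linear program is never unbounded. We construct a transportation problem with $n^{O(\log n)}$ nodes and a Monge sequence. Its supplies and demands are linear in the data that determine the right-hand side, and a linear map takes its greedy solution to an optimal solution of the program. The construction is exact for all real data.

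For totally unimodular programs the order of the exponent is best possible: the optimal value of the $n\times n$ assignment problem, as a function of its costs, needs $n^{\Theta(\log n)}$ nodes. Whether polynomial size suffices for flow problems with fixed costs remains open.

*Keywords.* Monge sequences, greedy algorithms, network flow, total unimodularity, extended formulations, assignment problem.

## 1. Introduction

Suppose that a transportation problem must be solved many times, with the same costs and changing supplies and demands. The simplest procedure scans the source-destination pairs in an order chosen once and for all, and ships as much as possible between each pair. Hoffman [16] showed that this is optimal for all supplies and demands exactly when the order is a *Monge sequence*.

Such sequences can be found efficiently when they exist [2], and the theory extends to forbidden arcs [22]. Adler, Hoffman and Shamir [1] carried it over to general uncapacitated networks, and asked for an extension to capacitated problems. Greedy algorithms for capacitated flows are known on special graphs, such as $(s,t)$-planar graphs [11] and series-parallel graphs [4,17].

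These results describe exceptional problems. However, the Monge property belongs to a formulation, and many applications find it only after the problem has been rewritten (see the survey [5]). We ask how far rewriting can go. A *Monge extension* of a problem is a transportation problem with a Monge sequence, whose supplies and demands are linear functions of the original data, and whose greedy solution is mapped linearly to the answer. The network, the sequence and both maps are fixed before the data are known. So all the nonlinear work is done by one greedy pass.

Our main results are as follows.

- In Section 5 we prove that every totally unimodular program with a fixed cost vector, no unbounded instances, and $n$ rows and columns in total has a Monge extension of size $n^{O(\log n)}$. This includes minimum cost flow with fixed real costs and variable supplies, demands and capacities. Thus the theory of [1] reaches capacitated problems on arbitrary graphs, provided that the network may be enlarged.
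- In Section 6 we prove a matching lower bound. The optimal value of the $n\times n$ assignment problem, as a function of the cost matrix, is the value of a totally unimodular program with variable right-hand side. Every Monge extension of it has size $n^{\Omega(\log n)}$. The bound holds even if the extension may be an arbitrary minimum cost flow problem.

These are results on expressive power, and the extensions are not meant as practical algorithms.

The closest earlier work concerns branch-free computation with the operations $\max$, $+$ and $-$. Hertrich and Sering [15] gave polynomial-size circuits of this kind for maximum flow. The recent preprint [25] obtains them from efficient optimization algorithms, in particular for assignment and matching. We claim no priority for the general idea of imitating a discrete algorithm by continuous operations.

Such circuits may reuse a number freely, whereas the greedy algorithm consumes the numbers it compares. Our lower bound shows that this difference matters: the assignment value has polynomial-size circuits but no polynomial-size Monge extension. Boolean computation without reuse, and its relation to greedy matching, is studied in [6]. A different notion of extension by flows, in which a fixed flow polytope is projected, is studied in [9].

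We use several known ideas. Fixing one large variable at a time comes from Tardos [23] and Orlin [18]. Driving many Boolean gates from one quantity, by letting magnitudes decrease geometrically, comes from [13]. Section 4 uses union by size, and a description of cycles by four marks as in [8]. It combines them through the decomposition of regular matroids, as was done for other purposes in [3,14].

Section 3 shows what the greedy algorithm can compute. Section 4 contains the combinatorial construction that is responsible for the exponent $\log n$.

## 2. Preliminaries

Logarithms are to base 2, and $v^+=\max(v,0)$.

Consider a transportation network with cost matrix $C$, in which every source-destination pair is admissible. Given an order $S$ of the pairs, GREEDY($S$) takes each pair in turn and ships the minimum of the remaining supply and the remaining demand. The order is a *Monge sequence* if
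$$C_{ij}+C_{kl}\le C_{il}+C_{kj}$$
whenever $(i,j)$ precedes both $(i,l)$ and $(k,j)$.

**Theorem 2.1** (Hoffman [16]). *GREEDY($S$) is optimal for all balanced supplies and demands if and only if $S$ is a Monge sequence.*

The data of a problem will be a vector $z\in\mathbb R^d_+$. Quantities of unrestricted sign are written as differences. A *Monge extension* of a function $f:\mathbb R^d_+\to\mathbb R^q$ consists of

1. a transportation network with a Monge sequence $S$;
2. supplies and demands that are linear in $z$, and are nonnegative and balanced for all $z\in\mathbb R^d_+$;
3. a linear map that sends the output $\xi(z)$ of GREEDY($S$) to $f(z)$, for all $z\in\mathbb R^d_+$.

Its *size* is the number of sources and destinations.

We recall some facts on total unimodularity [19,20,24]. A vector $g$ *conforms* to $x$ if $g_e\ne0$ implies $g_ex_e>0$. A *circuit* of a totally unimodular matrix is a $\{0,\pm1\}$-vector of minimal nonempty support in its kernel. Every kernel vector is a nonnegative combination of circuits that conform to it.

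A *regular lattice* $L\subseteq\mathbb Z^E$ is the set of integer vectors in the row space of a totally unimodular matrix. Its matroid is the column matroid of that matrix. For $F\subseteq E$ put
$$L(F)=\{y\in L: y_e=0\text{ for all }e\in F\}.$$
We use the following standard properties.

- A subgroup of $\mathbb Z^E$ is a regular lattice if and only if each of its vectors is a sum of conforming $\{0,\pm1\}$-vectors of the subgroup.
- If $L$ is regular, so are $L(F)$ and the projections of $L$ onto sets of coordinates.
- The reductions modulo 2 of the vectors of $L$ are the cocycles of its matroid. Each cocycle is the support of a $\{0,\pm1\}$-vector of $L$.
- The matroid determines $L$ up to sign changes of coordinates.

Call a matroid *basic* if it is graphic, cographic, or obtained from the ten-element matroid $R_{10}$ by deleting elements and adding parallel ones. We need Seymour's theorem in the tree form due to Dinitz and Kortsarz (see also [10]).

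**Theorem 2.2** [7,21]. *For a regular matroid $M$ on $E$ one can find in polynomial time a tree, with a basic matroid $M_t$ on a set $E_t$ at each node $t$, such that:*

(a) *The sets of nonadjacent nodes are disjoint. The sets of adjacent nodes meet in the empty set, in one element, or in a three-element circuit of both matroids.*

(b) *$M$ is the sum of the $M_t$. That is, $E$ consists of the elements lying in exactly one $E_t$, and the cycles of $M$ are those sums modulo 2 of cycles of the $M_t$ that are contained in $E$.*

## 3. Computing with the greedy algorithm

A *scheme* is a set of sources and destinations, together with a list of distinct source-destination pairs along which the greedy algorithm is run. Each supply and demand is a linear form in $z$ with nonnegative coefficients. A *pool* is a set of nodes. Its *value* at a given moment is its remaining supply minus its remaining demand.

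We build schemes by three operations on disjoint pools.

- *Create.* Given any linear form in $z$, add one source and one destination that make up a pool with this value.
- *Merge.* Unite two pools. Their values add.
- *Split.* Given a pool of value $v$, append to the list all source-destination pairs inside it that are not yet listed. Then separate its sources from its destinations.

Once a pair has been scanned, one of its ends is exhausted for good. So after a split, either all the sources or all the destinations of the pool are exhausted. The two new pools therefore have values $v^+$ and $\min(v,0)$. Other pools are unaffected.

A function $g$ is *realized with $N$ nodes* if some scheme with at most $N$ nodes ends with a pool of value $g(z)$, for every $z$.

**Lemma 3.1.** (a) *If $g$ and $g'$ are realized with $N$ nodes each, then $g^+$ and all real multiples of $g$ are realized with $N$ nodes, $g+g'$ with $2N$, and $\max(g,g')$ and $\min(g,g')$ with $3N$.*

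(b) *If $f_1,\dots,f_q$ are realized with $N$ nodes each, then $(f_1,\dots,f_q)$ has a Monge extension of size at most $qN+2$.*

**Proof.** (a) To multiply by a nonnegative constant, scale all supplies and demands. To negate, interchange sources and destinations. Sums and positive parts are given by merging and splitting. Finally, $\max(g,g')=g+(g'-g)^+$, and the minimum follows by negation.

(b) Take the disjoint union of the schemes. Add a source whose supply is the total demand, and a destination whose demand is the total supply. Append all unlisted pairs, and give the $t$th pair of the resulting order the cost $1-2^{-t}$.

If the $t$th pair $(i,j)$ precedes $(i,l)$ and $(k,j)$, then
$$C_{ij}+C_{kl}<2-2^{-t}<C_{il}+C_{kj}.$$
So the order is a Monge sequence. All supplies and demands are eventually met. Hence the value that a pool had at the end of its scheme equals its net outflow on the appended pairs, which is linear in $\xi(z)$. □

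Lemma 3.1 needs a new copy of $g$ for each use of $g$. We now show that one kind of reuse is free: a large quantity can suppress many small ones.

An *expression* is a tree whose leaves are linear forms in $z$. Its inner nodes are sums, multiplications by constants, positive parts, and *guards*. A guard is written $v\,|\,w$, where $v$ is an expression and $w$ is the name of a register. Its value is $v$ if $w=0$, and $0$ if $w>0$.

A *program* is a sequence of registers $w_1,\dots,w_T$ followed by an output expression. Each register is the positive part of an expression whose guards name only earlier registers. The *size* of the program is the total number of nodes of its trees.

An input $z$ is *$\kappa$-regular* if every guard $v\,|\,w$ in the program has $w=0$ or $|v|\le\kappa w$ at $z$.

**Lemma 3.2.** *For every program of size $s$ and every $\kappa\ge1$, some function realized with $4s$ nodes agrees with the output of the program at all $\kappa$-regular inputs.*

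**Proof.** Let $\Gamma\ge1$ bound the absolute value of the product of the constants on any downward path from a root. Put $\eta=1/(2s\kappa\Gamma)$.

For $t=1,\dots,T$ we build two pools for $w_t$, with values $\eta^tw_t$ and $-\eta^tw_t$. We then build a pool whose value is $\eta^{T+1}$ times the output. In each case we construct, recursively, a pool of value $\mu v$ for a subexpression $v$ and a multiplier $\mu$.

Leaves are created, sums are merged, and constants are absorbed into $\mu$. For $\mu v^+$ we build $\mu v$ and split it. We keep the sources if $\mu\ge0$, and the destinations otherwise.

For a guard $v\,|\,w_t$, build $\mu v$ and split it into a nonnegative part and a nonpositive part. Merge the nonnegative part with the negative pool of $w_t$, and split. The destinations become the new negative pool of $w_t$, and the sources go to the result. Treat the nonpositive part symmetrically, using the positive pool of $w_t$. Merge the two contributions to the result.

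Let $z$ be $\kappa$-regular, and argue by induction along the construction. If $w_t=0$, both pools of $w_t$ keep the value zero, and the result is $\mu v$. If $w_t>0$, then $|\mu|\le\Gamma\eta^{t+1}$, and so
$$|\mu v|\le\eta^tw_t/(2s).$$
At most $2s$ guards are built altogether. So the pools of $w_t$ absorb everything presented to them, and the result is zero.

Each leaf is created at most twice, which gives at most $4s$ nodes. Finally, scale by $\eta^{-T-1}$. □

Irregular inputs will be dealt with by a vote among several programs.

**Lemma 3.3.** *Let $(q+1)^2$ functions be realized with $N$ nodes each. Suppose that at every $z$ at most $q$ of them differ from $f(z)$. Then $f$ is realized with $(q+1)^{O(1)}N$ nodes.*

**Proof.** Arrange the functions in a square. Every row contains a correct entry, and some row is entirely correct. So $f$ is the maximum of the row minima. Apply Lemma 3.1(a) along balanced binary trees. □

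**Lemma 3.4.** *Let $H\ge1$, $W=m\cdot m!\,H^m$ and $\sigma_j=(3W^2)^{-j}$. For every $b\in\mathbb R^m$ there are at most $m^2$ indices $j$ such that $[\sigma_j,2\sigma_j]$ contains a ratio $yb/y'b$, where $y,y'$ are integer vectors with entries of absolute value at most $H$.*

**Proof.** List these integer vectors by nondecreasing $|yb|$, and select each vector that is independent of its predecessors. This gives a basis $y_1,\dots,y_m$.

Any vector $y$ with $yb\neq0$ is a combination of the vectors $y_1,\dots,y_i$ selected up to its position. By Cramer's rule the coefficients have absolute value at most $m!\,H^m$. Hence
$$|y_ib|\le|yb|\le W|y_ib|.$$
So all positive ratios lie in at most $m^2$ intervals of the form $[\rho/W,\rho W]$. Each of these meets at most one interval $[\sigma_j,2\sigma_j]$. □

## 4. Tracking systems

Let $L$ be a regular lattice, and let a chain $F_0\subseteq F_1\subseteq\cdots$ of sets of coordinates be revealed one set at a time. We wish to maintain generators of $L(F_k)$ so that few rounds of copying are needed.

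A *tracking system of depth $D$* has a set of *trackers*, each with a level in $\{0,\dots,D\}$. A rule assigns to each tracker $\tau$ a vector $y_\tau(k)\in L(F_k)$, depending only on $F_0,\dots,F_k$, such that:

(T1) The vectors $y_\tau(k)$ generate $L(F_k)$ over the integers.

(T2) For each $\tau$, either $y_\tau(k+1)=0$, or $y_\tau(k+1)-y_\tau(k)$ is an integer combination of vectors $y_{\tau'}(k)$ with $\tau'$ of lower level than $\tau$.

The system is *efficient* if the number of trackers and the running time of the rule are polynomial.

**Lemma 4.1.** *Let the matroid of $L$ be basic, and give its elements positive integer weights with total $\Omega$. Then $L$ has an efficient tracking system of depth at most $\lceil\log\Omega\rceil+1$, in which the vectors of level $r$ are supported on elements of weight at most $2^{r+2}$.*

**Proof.** *Graphic case.* Here $L$ is generated by the signed cut vectors of an oriented graph without isolated vertices. Call the components of the spanning subgraph with edge set $F_k$ *clusters*. Their cut vectors generate $L(F_k)$.

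Give each vertex the total weight of its incident edges, and each cluster the total weight of its vertices. Every cluster has a leader, chosen arbitrarily at time 0. When clusters unite, the leader of a heaviest one leads the union.

There is a tracker $(i,r)$ of level $r$ for every vertex $i$ and every $r\le\lceil\log\Omega\rceil+1$. Its vector is the cut vector of the cluster led by $i$, if there is such a cluster and its weight is at most $2^r$. Otherwise its vector is zero.

The top level gives (T1). If the vector of $(i,r)$ is nonzero at time $k+1$, then the clusters just absorbed by that of $i$ each have weight at most $2^{r-1}$. This gives (T2). The condition on supports is clear.

*Cographic case.* Here $L(F_k)$ consists of the integer circulations of $G-F_k$, for an oriented graph $G$. Regard weights as lengths. Walks may use edges in either direction, and are identified with their signed incidence vectors.

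A tracker of level $r\le\lceil\log\Omega\rceil$ is a cyclic sequence of one to four edges, each with a direction and each of length at most $2^{r+2}$. It is *alive* if its edges avoid $F_k$, and the end of each is at distance less than $2^r$ in $G-F_k$ from the start of the next. Its vector is then the closed walk obtained by joining these edges by shortest paths. Otherwise its vector is zero.

We claim that every closed walk of length at most $2^{r+2}$ in $G-F_k$ is generated by the trackers of level at most $r$. Lay the walk on a circle, with its edges as half-open intervals, and mark four equally spaced points. The gaps between the marked edges have length less than $2^r$, so the marked edges form a living tracker.

If $r=0$ the gaps are empty, and the walk is the vector of this tracker. Otherwise each gap differs from the corresponding shortest path by a closed walk of length less than $2^{r+1}$, and the claim follows by induction.

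The claim gives (T1). A tracker that is alive at time $k+1$ was alive at time $k$. For $r=0$ its vector is unchanged. For $r>0$ its two vectors differ by at most four closed walks of length less than $2^{r+1}$ in $G-F_k$. So the claim also gives (T2).

*Remaining case.* Now $L$ has at most $3^{10}$ vectors with entries $0,\pm1$. Make each of them a tracker, whose level is the least $r\ge0$ such that $2^r$ bounds the weights on its support. The tracker keeps its vector as long as this vector vanishes on $F_k$, and is zero afterwards. □

**Theorem 4.2.** *The regular lattice of a totally unimodular matrix with $n$ columns has an efficient tracking system of depth $O(\log n)$.*

**Proof.** Apply Theorem 2.2, and choose a regular lattice $L_t$ for each $M_t$. The shared sets at a node are disjoint. So we can change signs to ensure that every vector of $L_t$ sums to zero on each shared three-element circuit.

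For a subtree, define its *glued lattice* to consist of the integer vectors on the union of its sets $E_t$ whose restriction to each $E_t$ lies in $L_t$.

*Step 1: reduction to glued lattices.* Consider gluing two regular lattices along a shared set $T$. Take a glued vector, and decompose it on each side into conforming $\{0,\pm1\}$-vectors.

The nonzero restrictions of the summands to $T$ are $\pm1$ if $|T|=1$, and permutations of $(1,-1,0)$ if $|T|=3$. A vector on $T$ has only one conforming decomposition into such pieces. So the summands of the two sides can be matched, and the glued lattice is regular.

Moreover, two cocycles that agree on $T$ lift to $\{0,\pm1\}$-vectors that agree on $T$, after one of them is negated if necessary. By induction, every glued lattice is regular, and its reduction modulo 2 consists of the sets that meet each $E_t$ in a cocycle.

By taking orthogonal complements in Theorem 2.2(b), the restrictions of these sets to $E$, for the whole tree, are the cocycles of $M$. Hence, up to sign changes, $L$ is the projection onto $E$ of the glued lattice of the whole tree. A tracking system projects to a tracking system, so it suffices to treat glued lattices.

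*Step 2: construction.* Let $s=\sum_t|E_t|$ for the subtree under consideration, and let $h=\lfloor\log s\rfloor+1$. We prove by induction that its glued lattice $L'$ has a tracking system of depth at most $\lceil\log s\rceil+6h$.

Choose a node, with lattice $L_0$ on $E_0$, whose deletion leaves branches of sizes $s_i\le s/2$. Let branch $i$ have glued lattice $L_i$ on the set $E_i$, and put $T_i=E_0\cap E_i$.

In branch $i$ use the system given by induction, on the chain $(F_k\cap E_i)\cup T_i$. Extend its vectors by zero. Its depth is at most $\lceil\log s_i\rceil+6(h-1)$.

At the central node, give the elements of $T_i$ weight $s_i$, and all other elements weight 1. The total weight is at most $3s$. Let $F'_k$ consist of $F_k\cap E_0$ together with, for each $i$, the elements of $T_i$ on which all of $L_i(F_k\cap E_i)$ vanishes. Apply Lemma 4.1 to $L_0$ and the chain $F'_k$.

The restriction of $L_i(F_k\cap E_i)$ to $T_i$ is generated by $\{0,\pm1\}$-vectors. If $|T_i|=1$, it is $0$ or $\mathbb Z$. If $|T_i|=3$, it is $0$, or the multiples of one permutation of $(1,-1,0)$, or all integer vectors with sum zero. In each case it is determined by the coordinates on which it vanishes. Therefore $L_0(F'_k)$ is exactly the restriction of $L'(F_k)$ to $E_0$.

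Extend each central tracker vector to a vector of $L'(F_k)$, by solving linear equations over the integers. Use the zero extension in branch $i$ whenever the vector vanishes on $T_i$. Give a central tracker of level $r$ the new level $r+3+6(h-1)$. Since $r\le\lceil\log s\rceil+3$, the depth is as claimed.

*Step 3: verification.* A vector of $L'(F_k)$ that vanishes on $E_0$ is generated by the branch trackers. This proves (T1). The branch trackers satisfy (T2) by induction.

Consider a central tracker of old level $r$ whose new vector is nonzero. From its change, subtract the combination of lower central trackers given by Lemma 4.1. The remainder lies in $L'(F_k)$ and vanishes on $E_0$.

By the condition on supports, the remainder is nonzero only in branches with $s_i\le2^{r+2}$. The trackers of these branches have level at most $r+2+6(h-1)$. This proves (T2).

For the whole tree $s$ is polynomial in $n$. Each node is central once, so the system is efficient. □

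## 5. Flow problems and totally unimodular programs

**Theorem 5.1.** *Let $A$ be a totally unimodular matrix with $n$ rows and columns in total. Let $c$ be a real vector such that $cx\ge0$ whenever $Ax=0$ and $x\ge0$, and let $R$ be a real matrix with as many rows as $A$. Then there is a Monge extension of size $n^{O(\log n)}$ that returns an optimal solution of*
$$\min\{cx: Ax=Rz,\ x\ge0\}$$
*for every $z\ge0$ for which this program is feasible. A further linear function of the greedy solution vanishes exactly when the program is feasible.*

We first normalize the program. Append the columns of $I$ and $-I$ to $A$, each with a cost larger than $\|c\|_1$. Then add $(\varepsilon,\varepsilon^2,\dots)$ to the cost vector, for a small $\varepsilon>0$. Now every circuit has nonzero cost, and every nonnegative circuit has positive cost.

By conforming decomposition, the new program has a unique optimal solution $x(b)$ for every right-hand side $b$, and the columns in its support are independent.

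If the original program is feasible, the appended variables vanish in $x(b)$. Otherwise, decomposing the difference between an originally feasible solution and $x(b)$ would give an improving circuit. So the sum of the appended variables tests feasibility. When it is zero, $x(b)$ is optimal for the original costs.

Optimality depends only on the signs of the costs of circuits. By the theorem of Frank and Tardos [12], a rational vector can be replaced by an integer vector of bit length polynomial in its dimension, without changing the sign of its product with any $\{0,\pm1\}$-vector. Apply this to a close rational approximation of the costs.

From now on $A$ and $c$ denote the normalized data, and $A$ has $m$ rows and $n$ columns. It remains to realize each coordinate of $x(b)$, where $b=Rz$.

For a set $F$ of columns, let $P_F$ be the program with the sign constraints on $F$ removed. If $F\subseteq\operatorname{supp}x(b)$, then $x(b)$ is also optimal for $P_F$. In that case $P_F$ has a unique optimum for every right-hand side. Adding a combination of columns of $F$ to the right-hand side changes this optimum only on $F$.

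**Lemma 5.2.** *Let $B$ be a basis of $A$, and let $x,x'$ be optimal for $P_F$ with right-hand sides $A_Bu$ and $A_Bu'$. Then $\|x-x'\|_\infty\le\|u-u'\|_1$.*

**Proof.** Decompose $(x'-x,\,u-u')$ into conforming circuits of the totally unimodular matrix $[A\ \ A_B]$. Suppose that one of them has the form $(g,0)$. Then $g$ is a feasible direction at $x$, and $-g$ is a feasible direction at $x'$. One of these has negative cost, a contradiction. So every circuit meets the second block, and the multipliers sum to at most $\|u-u'\|_1$. □

The following algorithm finds the support of $x(b)$ one column at a time. It has a parameter $0<\sigma<1$, and $K=4m^2n$. All choices are made by fixed polynomial-time rules.

**Algorithm SUPPORT**$(b,\sigma)$;
**begin**
 $F_0\leftarrow\emptyset$; $B_0\leftarrow$ the columns of $I$.
 **For** $k=0,\dots,m-1$ **do**
 **begin**
  *Step* 1. Let $u=A_{B_k}^{-1}b$ and $\Delta_k=\sum_{e\in B_k\setminus F_k}|u_e|$. If $\Delta_k=0$, leave the loop.
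  *Step* 2. For $e\in B_k\setminus F_k$ and $j=-K,\dots,K$, test whether $Ku_e-j\Delta_k>\sigma\Delta_k$.
  *Step* 3. Let $\tilde u_e$ be the largest $j$ that passes, or $-K-1$ if none does. Put $\tilde u_e=0$ for $e\in F_k$.
  *Step* 4. Solve $P_{F_k}$ with right-hand side $A_{B_k}\tilde u$, obtaining $\tilde x$.
  *Step* 5. Choose $e\notin F_k$ with $\tilde x_e$ largest. Put $F_{k+1}=F_k\cup\{e\}$, and extend it to a basis $B_{k+1}$.
 **end**
 Return the basic solution of the last basis.
**end**

**Lemma 5.3.** *SUPPORT$(b,\sigma)$ returns $x(b)$.*

**Proof.** We show by induction that $F_k\subseteq\operatorname{supp}x(b)$. For $e\in B_k\setminus F_k$ we have $|\tilde u_e-Ku_e/\Delta_k|<2$. So Lemma 5.2 gives
$$|\tilde x_e-Kx_e(b)/\Delta_k|<2m\qquad(e\notin F_k).$$

The matrix $A_{B_k}^{-1}A$ has entries $0,\pm1$, and its columns in $F_k$ vanish in the rows $B_k\setminus F_k$. Therefore $\Delta_k\le mn\max_{e\notin F_k}x_e(b)$. Hence the column chosen in Step 5 has $\tilde x_e>2m$, and so $x_e(b)>0$.

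At termination $b$ is spanned by the columns of the last set $F_k$. The support of $x(b)$ is independent and contains $F_k$, so it equals $F_k$. □

**Proof of Theorem 5.1.** Let $L$ be the regular lattice of $A$. For $y\in L$ put $\langle y,b\rangle=yx$, where $x$ is any solution of $Ax=b$. This is a linear form in $b$, whose coefficients are the entries of $y$ on the columns of $I$. Taking for $x$ the basic solution of $B_k$ gives
$$|\langle y,b\rangle|\le\|y\|_\infty\,\Delta_k\qquad\text{for all }y\in L(F_k).\tag{1}$$

Run the tracking system of Theorem 4.2 on the chain $F_k$. Two other kinds of quantities can be written as $\langle y,b\rangle$ with $y\in L(F_k)$.

- The numbers $u_e$, for $e\in B_k\setminus F_k$. Here $y$ is a row of $A_{B_k}^{-1}A$.
- The coordinates of $x^{k+1}-x^k$, where $x^k$ is the basic solution of $B_k$. Indeed, the two basic solutions coincide when $b$ is a column of $F_k$.

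By (T1), both are integer combinations of the numbers $\langle y_\tau(k),b\rangle$.

The outcomes of the tests in stages $0,\dots,k$ determine $F_{k+1}$, $B_{k+1}$ and the vectors $y_\tau(k+1)$. They also determine suitable integer coefficients for (T2), for $x^{k+1}-x^k$, and for the numbers $u_e$ of stage $k+1$. All of these are computable in polynomial time. So their binary digits, and the complements of these digits, are the outputs of a polynomial-size circuit of NOR gates. We call it the *circuit of stage $k$*.

*The program.* We construct expressions $Y_\tau(k)$ with values $\langle y_\tau(k),b\rangle$. For $k=0$ they are fixed linear forms, and so are the numbers $u_e$ and $x^0_e$. Suppose that expressions for $Y_\tau(k)$ and for the numbers $u_e$ of stage $k$ are available, where we set $u_e=0$ outside $B_k\setminus F_k$. Then
$$\Delta_k=\sum_e\big(u_e^++(-u_e)^+\big)$$
is an expression as well. Stage $k$ has the following registers.

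- For each test, the register $(Ku_e-j\Delta_k-\sigma\Delta_k)^+$.
- For each NOR gate of the circuit of stage $k$, with input registers $w$ and $w'$, the register $((\Delta_k\,|\,w)\,|\,w')^+$.

Here $u_e$ and $\Delta_k$ are written out in full at each occurrence. If $\Delta_k>0$, a register of stage $k$ is positive exactly when its Boolean value is true.

An expression $Y$ can now be multiplied by a bit computed in stage $k$: guard it by the register of the complementary bit. This uses $Y$ once. It can be multiplied by an integer computed in stage $k$, by summing over the binary digits and the two signs. This uses $Y$ polynomially many times. In this way, (T2) gives
$$Y_\tau(k+1)=\alpha_\tau Y_\tau(k)+\sum_{\tau'\text{ of lower level}}\gamma_{\tau\tau'}Y_{\tau'}(k),\tag{2}$$
where $\alpha_\tau$ is a bit and the $\gamma_{\tau\tau'}$ are integers.

The numbers $u_e$ of the next stage, and the increments $x_e^{k+1}-x_e^k$, are obtained from the expressions $Y_\tau(k+1)$ and $Y_\tau(k)$ in the same way. The output for coordinate $e$ is $x^0_e$ plus the sum of its increments.

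If $\Delta_k=0$, then every $Y_\tau(k)$ is zero by (1). All registers and increments from this stage on, and all later $Y_\tau$, are then zero. So by Lemma 5.3 the output is $x_e(b)$, for every $b$ and every $\sigma$.

*Size.* Let $s_r(k)$ be the largest size of an expression $Y_\tau(k)$ of level at most $r$, with $s_{-1}(k)=0$. The first term of (2) uses $Y_\tau(k)$ only once. Hence, for some polynomial $p=p(n)$,
$$s_r(k+1)\le s_r(k)+p\,(s_{r-1}(k)+1).$$
It follows that $s_r(k)\le(3mp)^{r+1}$ for all $k\le m$. The depth is $O(\log n)$ and there are polynomially many registers. So the program has size $n^{O(\log n)}$.

*Regularity.* The numbers $\Delta_k$, $Ku_e-j\Delta_k$ and $Y_\tau(k)$ all have the form $\langle y,b\rangle$ with $y\in L(F_k)$. Their vectors $y$ have entries bounded by a number $H$ of polynomial bit length, which does not depend on $\sigma$ or $b$.

A register of stage $h$ guards only values $\Delta_k$, $Y_\tau(k)$ or $0$, with $k\ge h$. By (1), these have absolute value at most $H\Delta_h$.

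A positive gate register of stage $h$ equals $\Delta_h$. A positive test register is at least $\sigma\Delta_h$, unless
$$\sigma<(Ku_e-j\Delta_h)/\Delta_h<2\sigma.$$
So the input is $(H/\sigma)$-regular unless one of these ratios lies between $\sigma$ and $2\sigma$.

Take the programs for the first $(m^2+1)^2$ values $\sigma_j$ of Lemma 3.4. Each input is irregular for at most $m^2$ of them. Lemmas 3.2 and 3.3 now realize $x_e(Rz)$ with $n^{O(\log n)}$ nodes, and Lemma 3.1(b) completes the proof. □

Flow conservation and capacity constraints, with slack variables, form a totally unimodular system. Hence we obtain:

**Corollary 5.4.** *Fix a network with $n$ vertices and arcs in total, with real arc costs and no negative directed cycle of uncapacitated arcs. There is a Monge extension of size $n^{O(\log n)}$ that, for all supplies, demands and capacities, decides feasibility and returns a minimum cost flow whenever one exists.*

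For a nonnegative $n\times n$ matrix $z$, let $a(z)=\min_\pi\sum_i z_{i,\pi(i)}$ be its optimal assignment value. By duality,
$$a(z)=\max\Big\{\sum_iu_i+\sum_jv_j:\ u_i+v_j\le z_{ij}\text{ for all }i,j\Big\}.$$
In standard form this is a totally unimodular program with $O(n^2)$ rows and columns, and with right-hand side $z$.

**Corollary 5.5.** *The function $a$ has a Monge extension of size $n^{O(\log n)}$.*

## 6. A lower bound

**Theorem 6.1.** *Fix a directed graph with $N$ nodes. Suppose that for each nonnegative $n\times n$ matrix $z$ we are given a flow $\xi(z)$ in this graph, such that:*

(a) *$\xi(z)$ depends continuously on $z$, and the net outflow at every node is linear in $z$;*

(b) *the arcs with nonzero flow form a forest, when directions are ignored;*

(c) *some fixed linear function of $\xi(z)$ equals $a(z)$.*

*Then $N\ge n^{\Omega(\log n)}$.*

A greedy solution satisfies (b). Indeed, the first arc scanned on a cycle of positive arcs would exhaust one of its ends, leaving nothing for the other cycle arc at that end. So the theorem applies to Monge extensions.

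It also applies to the optimal flows of any uncapacitated network with fixed costs, when ties are broken as in Section 5. Capacities that are linear in $z$ can be removed by the usual transformation, which adds one node per arc.

The idea of the proof is to raise the costs of more and more cells, on smaller and smaller scales. The trees of the forest can then only merge. We force a constant fraction of the relevant trees to merge in each of $\Omega(\log^2n)$ rounds, while ensuring that one relevant tree remains.

Let $X$ be a set of cells that contains the diagonal. Let $Z(X)$ consist of the matrices
$$z_{ij}=u_i+v_j+w_{ij},$$
where $u,v>0$, and $w$ is zero on $X$ and positive off $X$. This set is open in its linear span.

For a set $Q$ of nodes, write the net outflow from $Q$ as $\sum_{ij}\varphi^Q_{ij}z_{ij}$. Call $z\in Z(X)$ *generic* if each of these finitely many forms that vanishes at $z$ vanishes on all of $Z(X)$. Generic points are dense in $Z(X)$. The *parts* at $z$ are the components of the forest in (b), including isolated nodes.

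**Lemma 6.2.** *Let $z\in Z(X)$ be generic.*

(a) *For every part $Q$, the matrix $\varphi^Q$ vanishes off $X$ and has zero row and column sums.*

(b) *If $X'\subseteq X$ contains the diagonal, there is a generic $z'\in Z(X')$ whose parts are unions of parts at $z$.*

(c) *If an off-diagonal cell $p$ belongs to a permutation whose cells all lie in $X$, then $\varphi^Q_p\ne0$ for some part $Q$.*

**Proof.** A part has zero net outflow at $z$, and hence on all of $Z(X)$. This gives (a). For (b), note that $z$ lies in the closure of $Z(X')$. By continuity, the support of $\xi(z')$ contains that of $\xi(z)$ whenever $z'$ is close to $z$.

For (c), add a small number $\varepsilon$, of either sign, to $z_p$. The assignment value changes by $\min(\varepsilon,0)$. The new support is a forest containing the old one. If $\varphi^Q_p=0$ for all parts $Q$, each old part still has zero net outflow, so no new arc can carry flow. The flow is then determined linearly by the net outflows. So it is affine in $\varepsilon$, contradicting hypothesis (c) of the theorem. □

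We now describe a random process that chooses the cells. A *switch* has two in-ports and two out-ports. A *wiring* of $k$ switches is a bijection from their out-ports to their in-ports. We regard it as a directed multigraph on the switches, and call its arcs *links*.

To *set* a switch, choose one of the two bijections from its in-ports to its out-ports, remove the switch, and concatenate the links accordingly. Closed loops with no switch left on them are discarded.

Let $n$ be large, and put
$$k_0=\lfloor n/4\rfloor,\qquad g=\lfloor(\log k_0)/2000\rfloor.$$
Let $G_0$ be a uniformly random wiring of $k_0$ switches. Given $G_i$ with $k_i$ switches, choose $\lceil k_i/g\rceil$ of them uniformly at random, and set each of these independently and uniformly at random. The result is $G_{i+1}$. Stop at the first $T$ with $k_T\le\sqrt{k_0}$. Then
$$k_T\ge\sqrt{k_0}/2,\qquad (g/8)\ln k_0\le T=O(\log^2k_0).$$

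Each $G_i$ is a uniformly random wiring of its switches. Indeed, permuting the in-ports of these switches commutes with setting the others, and acts transitively on their wirings.

In each of $G_0,\dots,G_T$ we also *block* some links, by a fixed rule. We block $40g$ distinct links, and one link on every cycle with fewer than $40g$ links, directions being ignored. A link is blocked by marking one of the links of $G_0$ of which it is composed. Any link that contains a marked link counts as blocked.

Call $G_i$ *good* if every set $S$ of switches with $20g\le|S|\le k_i-20g$ is left by more than $2g$ links.

**Lemma 6.3.** *With probability tending to 1, all the $G_i$ are good and $G_T$ has a directed cycle without blocked links.*

**Proof.** Consider a random wiring of $k$ switches. The probability that some set of $s$ switches is left by exactly $t$ links is at most
$$\binom ks\binom{2s}{t}\binom{2k-2s}{t}\Big/\binom{2k}{2s}\ \le\ (2k)^{2t}\Big/\binom ks.\tag{3}$$
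For $k=k_i$ and $20g\le s\le k-20g$ we have $\binom ks\ge k^{10g}$. Summing (3) over these $s$ and over $t\le2g$, we see that $G_i$ fails to be good with probability at most $1/k_i$. These probabilities sum to $o(1)$.

The expected number of cycles with $j\le k$ links is at most $12^j$. To see this, note that there are at most $k^j12^j$ choices of switches and ports, and each is realized with probability at most $k^{-j}$. So the expected number of marks is at most
$$(T+1)(12^{40g}+40g)=o(k_0^{1/5}).$$
With probability tending to 1 there are at most $k_0^{1/5}$ marks.

By (3), with probability tending to 1 every set of $\lfloor k_T/2\rfloor$ switches of $G_T$ is left by more than $k_0^{1/5}$ links. Suppose that the unblocked links formed an acyclic graph. Then the last $\lfloor k_T/2\rfloor$ switches in a topological order would be left only by blocked links, a contradiction. □

A *circulation* assigns real values to the links, with conservation at each switch. A switch is *flat* if its four ports carry the same value. A setting is *consistent* with the circulation if it joins ports that carry equal values. At a switch that is not flat, at most one of the two settings is consistent.

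**Lemma 6.4.** *If $G_i$ is good, then every nonzero circulation on $G_i$ that vanishes on the blocked links has at least $g$ switches that are not flat.*

**Proof.** Suppose there are fewer, and delete them. Every union of components of the remaining graph is left by at most $2g$ links of $G_i$. So it has fewer than $20g$ or more than $k_i-20g$ switches. By adding the components one at a time, we see that a single component has more than $k_i-20g$ switches.

The circulation is constant on the links touching this component, and fewer than $40g$ links do not touch it. At least $40g$ links are blocked, so the constant is zero. The support of the circulation therefore has fewer than $40g$ links. It contains a cycle, and this cycle has a blocked link, a contradiction. □

**Proof of Theorem 6.1.** Identify the $4k_0$ ports with distinct indices in $\{1,\dots,n\}$. Let $X_i$ consist of the following cells:

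- the diagonal cells;
- the cell (out-port, in-port) of each link of $G_0$ that is unmarked after the blocking in $G_i$;
- the four cells (in-port, out-port) of each switch of $G_i$;
- the two chosen cells (in-port, out-port) of each switch that has already been set.

These sets decrease with $i$. By Lemma 6.2(b), choose generic points $z_i\in Z(X_i)$ so that the partitions into parts become successively coarser. Make each choice by a fixed rule that depends only on the process up to $G_i$.

Let $Q$ be a part at $z_i$. By Lemma 6.2(a), the off-diagonal entries of $\varphi^Q$ satisfy flow conservation at every port. So they induce a circulation on $G_i$, which vanishes on the blocked links. Call $Q$ *relevant* if this circulation is nonzero, and let $N_i$ be the number of relevant parts. Then $N_0\le N$.

Call a part at $z_i$ *hit* if its circulation is inconsistent with some setting made in passing to $G_{i+1}$. Every part that is hit is relevant. The matrices $\varphi^Q$ add when parts unite, and every part at $z_{i+1}$ is consistent with these settings. Consistency is a linear condition. So a new part that contains a hit part contains at least two. A relevant new part that contains no hit part contains a relevant part that was not hit. Therefore
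$$N_{i+1}\le N_i-\tfrac12\,(\text{number of hit parts}).$$

Condition on the process up to $G_i$, and suppose that $G_i$ is good. By Lemma 6.4, a relevant part has at least $g$ switches that are not flat. The chosen set includes one of them with probability at least
$$1-(1-g/k_i)^{k_i/g}>1/2.$$
That switch is then set inconsistently with probability at least $1/2$. So each relevant part is hit with probability at least $1/4$, and the conditional expectation of $N_{i+1}$ is at most $\frac78N_i$. By induction,
$$\Pr[\,G_0,\dots,G_{T-1}\text{ are good and }N_T\ge1\,]\le N\,(7/8)^T.\tag{4}$$

On the other hand, an unblocked simple directed cycle of $G_T$ gives a directed cycle on the ports. Together with diagonal cells, it forms a permutation inside $X_T$. Apply Lemma 6.2(c) to one of its link cells. This shows that $N_T\ge1$.

By Lemma 6.3, the left side of (4) is at least $1/2$ for large $n$. Hence
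$$N\ge\tfrac12(8/7)^T=n^{\Omega(\log n)}.\qquad\square$$

**Corollary 6.5.** *The smallest Monge extension of the $n\times n$ assignment value has size $n^{\Theta(\log n)}$. In particular, the exponent in Theorem 5.1 cannot be replaced by $o(\log n)$.*

## 7. Concluding remarks

Up to a quasi-polynomial change in size, transportation problems with a Monge sequence express everything that totally unimodular programs express. The bounds are collected in Table 1.

**Table 1.** Worst-case size of a smallest Monge extension. In the first and third rows, the programs are assumed never to be unbounded.

| Problem | Variable data | Size |
|---|---|---|
| Minimum cost flow, $n$ vertices and arcs | supplies, demands, capacities | $n^{O(\log n)}$ |
| Value of the $n\times n$ assignment problem | costs | $n^{\Theta(\log n)}$ |
| Totally unimodular program, $n$ rows and columns | right-hand side | $n^{\Theta(\log n)}$ |

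Our results leave the following questions open.

(1) Does every flow problem with fixed costs have a Monge extension of polynomial size? The method of Section 6 cannot give a negative answer, since it applies equally to all networks, and a flow problem is an extension of itself.

(2) The supplies in our extensions have coefficients of very different magnitudes. Which problems have small extensions in which each supply and demand is a copy of one input number?

(3) We recover the optimal value by a linear map that differs from the objective function of the extension. When can the two optimal values be made equal?
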